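# Approximate Graver Certificates for Budget-Constrained Total Variation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Leyffer, and Bakenhus showed that raising or lowering one connected set at a time certifies optimality for total variation-regularized integer programs. They also noted that a budget constraint destroys this certificate. We ask how much of it is restored when $k$ connected sets may move at once, and we answer up to constant factors on $d$-dimensional grids. Measured against total variation, the worst optimality gap of a point that no such move improves is $\Theta(k^{-1/d})$ under a volume budget and $\Theta(k^{-1/(2d-1)})$ under an $\ell_1$ trust region. The constants depend only on $d$. We also give, in every fixed dimension, a polynomial-time approximation scheme with the same kind of error and no violation of the budget.

## 1 Introduction

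This paper concerns the integer programs

$$
\begin{aligned}
\min_x\quad & J(x):=\sum_{v\in\mathcal V}F_v(x_v)+\sum_{uv\in\mathcal E}G_{uv}(x_u-x_v)\\
\text{s.t.}\quad & H(x):=\|x-\hat x\|_1\le\Delta,\qquad x\in\{0,\dots,Q\}^{\mathcal V}.
\end{aligned}\tag{1}
$$

Here $(\mathcal V,\mathcal E)$ is a finite induced subgraph of $\mathbb Z^d$ with $d\ge2$, $\hat x\in\{0,\dots,Q\}^{\mathcal V}$, and $\Delta\in\mathbb Z_{\ge0}$. Each $F_v$ is convex, and each $G_{uv}:\mathbb Z\to\mathbb R$ is convex and $\alpha$-Lipschitz. The main example is total variation, $G_{uv}(a)=\alpha|a|$.

Yang, Leyffer, and Bakenhus [1] proved that, without the budget, the Graver basis of (1) corresponds to the moves $\pm\chi_S$ with $S$ connected. A point that none of these moves improves is then globally optimal. With the budget, they use the same moves as a heuristic, without a bound on the gap.

Once the budget is spent, one region can grow only if others shrink. This suggests a question: *how many Graver moves must be made simultaneously before local optimality says something about global optimality?*

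We show that an exact certificate can require $\Delta$ moves, while an $\varepsilon$-approximate certificate requires a number that depends only on $\varepsilon$ and $d$. That number differs between the two applications in [1].

**Image Reconstruction.** In this problem $F_v(x_v)=(x_v-f_v)^2$, $G$ is the total variation, and $\hat x=0$, so the budget bounds the volume $\sum_vx_v$. For volume budgets, $\Theta(\varepsilon^{-d})$ simultaneous moves are necessary and sufficient.

**Trust-Region Subproblem.** In this problem $F$ is linear, $G$ is the total variation, and $\hat x$ is arbitrary. One connected move may now spend budget at some vertices and recover it at others. As a result, the number of moves rises to $\Theta(\varepsilon^{-(2d-1)})$. In the plane the two answers are $\varepsilon^{-2}$ and $\varepsilon^{-3}$.

**Related Work.** Without the budget, (1) is solvable by minimum cuts [2]. Severitt and Manns [3] solve the trust-region subproblem on a path. In two dimensions, Manns and Severitt [4] relate it to minimum bisection and prove an approximation bound that is conditional on how much budget a penalized solution uses. This bound is generalized in [1]. Baraldi et al. [5] report that no efficient solver is known for $d\ge2$. For planar bisection, Fox, Klein, and Mozes [6] give an approximation scheme that relaxes the balance constraint.

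Two structural results are close to our question. In the linear relaxation, a simplex pivot at a tight budget shifts two connected sets by fractional amounts [7]. For integer points, Aprile et al. [8, Proposition 5] reach an optimum with boundedly many circuits, provided that each circuit changes the side constraints by a bounded amount. In (1), a connected move can change $H$ by $|\mathcal V|$.

Analyzing local search through separators is an idea of Mustafa and Ray [9] and Chan and Har-Peled [10]. Cardinality constraints are treated in [11, 12], and tight rates in [13]. Those analyses exchange a bounded number of elements. Our moves have unbounded size but few components, and their effects on the budget must cancel exactly. Lemmas 6 and 7 below are versions of known facts about connected orderings [14] and $r$-divisions [15], which we prove in the form needed. Section 4 uses the shifting technique [16] and parametric search [17]. Lim, Jung, and Kohli [18] earlier used grid decomposition for energies with label counts.

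**Terminology and Notation.** Put $\beta=1-1/d$. The letter $C$ denotes constants that depend only on $d$ and may change between occurrences. For finite $A\subset\mathbb Z^d$, let $\operatorname{per}(A)$ count the edges of $\mathbb Z^d$ with exactly one end in $A$. The Loomis–Whitney inequality [19] gives

$$\operatorname{per}(A)\ge 2d\,|A|^\beta.\tag{2}$$

For $z\in\mathbb Z^{\mathcal V}$, we extend $z$ by zero and set $\operatorname{TV}(z)=\sum|z_u-z_v|$, summed over all edges of $\mathbb Z^d$. Thus $\operatorname{TV}$, which we use to measure errors, includes the jumps at the boundary of $\mathcal V$. The phrase "between $a$ and $b$" includes the endpoints and allows either order.

**Outline of Contributions.** In Section 2 we state the main result, Theorem 1, reduce it to a partition theorem for signed subsets of the grid, and show that both rates are sharp. In Section 3 we prove the partition theorem. In Section 4 we give the approximation scheme.

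## 2 Local Optimality under Several Graver Moves

### 2.1 The Approximate Certificate

**Definition 1.** A **$k$-move** is a sum $z=\sum_i\pm\chi_{S_i}$ of at most $k$ terms, where each $S_i\subset\mathcal V$ is connected and no vertex receives terms of both signs. A feasible point $x$ is **$\mathfrak G^k$-optimal** if $J(x+z)\ge J(x)$ for every $k$-move $z$ such that $x+z$ is feasible.

For $k=1$ this is the Graver optimality of [1]. We exclude cancellation because the difference of two overlapping connected sets can change arbitrarily many separate regions.

For feasible $x$ and $y$, define

$$
E_k^{\rm vol}=k^{-1/d}\operatorname{TV}(y-x),\qquad
E_k^{\rm tr}=k^{-1/(2d-1)}\big(\operatorname{TV}(x-\hat x)+\operatorname{TV}(y-\hat x)\big).
$$

**Theorem 1.** *There is $k_0=k_0(d)$ such that the following holds for $k\ge k_0$. For any feasible $x$ and $y$, we can write $y-x=\sum_iz^i$, where each $z^i$ is a $k$-move, each $x+z^i$ is feasible, and*

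$$\sum_i\big(J(x+z^i)-J(x)\big)\le J(y)-J(x)+C\alpha E_k^{\rm tr}.$$

*In particular, if $x$ is $\mathfrak G^k$-optimal, then $J(x)\le J(y)+C\alpha E_k^{\rm tr}$. If $\hat x=0$, both statements hold with $E_k^{\rm vol}$ in place of $E_k^{\rm tr}$.*

**Corollary 2.** *Let $J^*$ be the optimal value of an image reconstruction problem on an $N\times N$ grid. For $k$ above an absolute constant, every $\mathfrak G^k$-optimal point satisfies*

$$J(x)\le J^*+Ck^{-1/2}(J^*+\alpha QN).$$

*Proof.* Let $y$ be optimal. Since $F_v\ge0$, we have $\alpha\operatorname{TV}(y-x)\le J(x)+J^*+4\alpha QN$. Substitute this into Theorem 1 and rearrange. ∎

### 2.2 Reduction to a Partition Problem

We work in a disjoint union of copies of $\mathbb Z^d$, called layers, with no edges between layers. A **signed set** is a finite vertex set $\Gamma$ together with signs $h:\Gamma\to\{\pm1\}$. The **charge** of $A\subset\Gamma$ is $h(A)=\sum_{v\in A}h(v)$. A set is **pure** if its signs agree.

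Let $A^+$ and $A^-$ be the positive and negative parts of $A$. We call their components the pure components of $A$, and we put

$$p(A)=\operatorname{per}(A^+)+\operatorname{per}(A^-).$$

**Theorem 3.** *For $k\ge k_0(d)$, every signed set $\Gamma$ can be partitioned into sets that each have at most $k$ components and charge between $0$ and $h(\Gamma)$, with at most $Ck^{-1/(2d-1)}p(\Gamma)$ edges between different sets. If every component of $\Gamma$ is pure, the bound improves to $Ck^{-1/d}p(\Gamma)$.*

We prove this in Section 3. To apply it, take $x,y\in\{0,\dots,Q\}^{\mathcal V}$ and put $z=y-x$ and $w=x-\hat x$. Index the layers by the nonzero integers. Let $\Gamma$ consist of the pairs $(v,t)$ with $t\ne0$ between $0$ and $z_v$. Each pair represents a unit step at $v$, and its sign is the budget that this step uses:

$$h(v,t)=|w_v+t|-|w_v+t-\operatorname{sgn}t|.$$

For $A\subset\Gamma$, put $z^A=\sum_{(v,t)\in A}(\operatorname{sgn}t)\chi_{\{v\}}$. Then $x+z^A$ lies coordinatewise between $x$ and $y$. If $A$ has at most $k$ components, then $z^A$ is a $k$-move.

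**Lemma 4.** *This signed set has the following properties.*

1. *We have $H(x+z^A)\le H(x)+h(A)$, with equality for $A=\Gamma$.*
2. *If $(A_i)$ is a partition of $\Gamma$ with $e$ edges between different sets, then*
$$\sum_i\big(J(x+z^{A_i})-J(x)\big)\le J(y)-J(x)+2\alpha e.$$
*Copies of edges with constant $G_{uv}$ need not be counted in $e$.*
3. *We have $p(\Gamma)\le\operatorname{TV}(z)+2\operatorname{TV}(w)$. If $\hat x=0$, every component is pure and $p(\Gamma)=\operatorname{TV}(z)$.*

*Proof.* By convexity, $h(v,t)$ is nondecreasing in $|t|$ for fixed $v$. Hence the first $a$ steps at $v$ use no more budget than any other $a$ steps at $v$. This gives Statement 1.

For Statement 2, recall that a convex $g$ with $g(0)=0$ satisfies $\sum g(a_i)\le g(\sum a_i)$ when the $a_i$ have a common sign. This handles each $F_v$. For an edge $uv$, let
$$g(a)=G_{uv}(x_u-x_v+a)-G_{uv}(x_u-x_v).$$
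Write $z^{A_i}_u-z^{A_i}_v=a_i+b_i$. Here $a_i$ comes from the layers in which $\Gamma$ contains exactly one of $u,v$, and $b_i$ from those in which it contains both.

Every nonzero $a_i$ has the sign of $z_u-z_v$, and $\sum a_i=z_u-z_v$. Also $\sum|b_i|\le2e_{uv}$, where $e_{uv}$ counts the copies of $uv$ that join different sets. Therefore $\sum g(a_i+b_i)\le g(z_u-z_v)+2\alpha e_{uv}$. Summing gives Statement 2.

The perimeters of the layers of $\Gamma$ sum to $\operatorname{TV}(z)$. Thus $p(\Gamma)$ equals $\operatorname{TV}(z)$ plus twice the number of edges joining opposite signs. The sign $h(v,t)$ is determined by whether $w_v\ge\theta_t$, where $\theta_t=1-t$ for $t>0$ and $\theta_t=-t$ for $t<0$. These thresholds are distinct integers, so $uv$ joins opposite signs in at most $|w_u-w_v|$ layers. If $\hat x=0$, then $h(v,t)=\operatorname{sgn}t$. This gives Statement 3. ∎

*Proof of Theorem 1.* Apply Theorem 3 to $\Gamma$, and put $z^i=z^{A_i}$. Statement 1 of Lemma 4 gives $H(x+z^i)\le\max\{H(x),H(y)\}\le\Delta$. The inequality follows from Statements 2 and 3, together with $\operatorname{TV}(z)\le\operatorname{TV}(x-\hat x)+\operatorname{TV}(y-\hat x)$. ∎

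### 2.3 Sharpness of the Rates

**Theorem 5.** *For every $k\ge1$ there are instances of (1) on cubic grids, with $Q=1$, linear $F$, and $G_{uv}=|\cdot|$, that have a $\mathfrak G^k$-optimal point $x$ and a feasible point $y\ne x$ such that*

1. *$\hat x=0$ and $J(x)-J(y)\ge E_k^{\rm vol}/2$, in the first instance;*
2. *$J(x)-J(y)\ge E_k^{\rm tr}/C$, in the second.*

*Proof.* Let $R$ be a cube of side $L$. Let $\hat x$ vanish outside $R$, and put $h(v)=1-2\hat x_v$ on $R$. Let $P$ consist of $h(R)$ vertices outside $R$ that are adjacent neither to $R$ nor to one another. Take for $\mathcal V$ a cube containing $R\cup P$ and all its neighbors.

Set $F_v(x_v)=c_vx_v$, where $c_v=-\gamma$ on $R$, $c_v=-2d$ on $P$, and $c_v=2d$ elsewhere. Let $x=\chi_P$, $y=\chi_R$, and $\Delta=H(x)=H(y)$. Then

$$J(x)=0,\qquad J(y)=2dL^{d-1}-\gamma L^d.$$

Suppose that $x'$ is feasible and $x'-x$ is a $k$-move. Put $A=\{v\in R:x'_v=1\}$. Switching off a vertex outside $R\cup P$ never increases $J$. After this is done, the vertices of $P$ contribute zero. Hence $J(x')\ge\operatorname{per}(A)-\gamma|A|$.

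Connected subsets of $P$ are singletons, so the move switches off at most $k$ vertices of $P$. Feasibility then gives $h(A)\le k$. Thus $x$ is $\mathfrak G^k$-optimal provided that

$$A\subset R,\quad h(A)\le k\quad\Longrightarrow\quad\operatorname{per}(A)\ge\gamma|A|.\tag{3}$$

For Statement 1, take $\hat x=0$ and $\gamma=2dk^{-1/d}$. Then (2) gives (3). Since $\operatorname{TV}(y-x)=2d(L^d+L^{d-1})$, the claim holds for large $L$.

For Statement 2, let $\ell$ be the least odd integer with $\ell^{2d-1}\ge k$, and let $\ell$ divide $L$. Let $h$ depend only on the first coordinate and have period $\ell$. Each period consists of $(\ell+1)/2$ plus signs followed by $(\ell-1)/2$ minus signs. Then $|P|=L^d/\ell$.

The set $A$ splits into at most $\operatorname{per}(A)/2$ maximal runs $I$ in the first coordinate direction. Each run satisfies $h(I)\ge|I|/\ell-\ell$. Therefore $h(A)\le k$ implies

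$$|A|\le\ell k+\ell^2\operatorname{per}(A)/2.$$

If $|A|\ge2\ell k$, this gives $\operatorname{per}(A)\ge|A|/\ell^2$. Otherwise $|A|<2\ell^{2d}$, and (2) gives the same bound. So (3) holds with $\gamma=\ell^{-2}$. Finally,

$$\operatorname{TV}(x-\hat x)+\operatorname{TV}(y-\hat x)\le(2d+4)L^d/\ell+CL^{d-1}.$$

For large $L$, the ratio of $J(x)-J(y)$ to this quantity is at least $1/(C\ell)$. ∎

**Remark 1.** In the first instance $J(y)<J(x)$ whenever $k<L^d=\Delta$. An exact certificate therefore needs $k\ge\Delta$ in general. Conversely, $k=2\Delta$ always suffices, since feasible points satisfy $\|y-x\|_1\le2\Delta$.

**Remark 2.** For $k=1$ no bound of this form holds. This remains true if $x$ is also optimal within $\ell_1$-distance 2, as after the polishing step of [1]. To see this, take $\hat x=0$ and $\gamma=2d+1$, and replace $P$ by a second cube of side $L\ge2$. Upward moves are infeasible, and downward moves do not lower $J$. Exchanging one vertex for another raises $J$ by at least $2d-1$. Yet $J(x)-J(y)=L^d$, while $\operatorname{TV}(y-x)=4dL^{d-1}$.

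## 3 Structure of Signed Grid Sets

We now prove Theorem 3. We first construct connected subdivisions with small boundary. We use them to extract a prescribed charge from one component, and we then balance different components against each other.

For $A\subset\Gamma$, let $\operatorname{cut}(A)$ count the edges between $A$ and $\Gamma\setminus A$. For $v\in\Gamma$, let $\pi(v)$ be $2d$ minus the number of neighbors of $v$ in $\Gamma$ with the same sign. Put $\pi(A)=\sum_{v\in A}\pi(v)$. By the definitions and (2),

$$\pi(A)\le p(A)\le\pi(A)+\operatorname{cut}(A),\qquad p(A)\ge|A|^\beta.\tag{4}$$

In Sections 3.1 and 3.2 the ambient set is a connected signed set $S$.

### 3.1 Connected Sweeps and Divisions

**Lemma 6.** *The following statements hold.*

1. *There is an ordering of $S$, starting at any prescribed vertex, in which every nonempty prefix is connected and has cut at most $C|S|^\beta$.*
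2. *Suppose the vertices have positive weights, none exceeding a quarter of the total. Then $S$ splits into two connected sets, each with at least a $1/(8d)$ fraction of the weight, joined by at most $C|S|^\beta$ edges.*

*Proof.* Let $n=|S|$. Let $I_i$ be the set of integers $t$ such that both $\{v_i\le t\}$ and $\{v_i\ge t\}$ contain at least $n/(4d)$ vertices of $S$. Fewer than $n/(2d)$ vertices have $v_i\notin I_i$. The box $\prod I_i$ therefore contains at least $n/2$ vertices, so some $|I_i|\ge(n/2)^{1/d}$. Hence some slice $Z=S\cap\{v_i=t\}$ with $t\in I_i$ has at most $2n^\beta$ vertices. Every component of $S\setminus Z$ has at most $(1-1/(4d))n$ vertices.

List the vertices of $Z$ and the components of $S\setminus Z$ so that the first item contains the prescribed vertex and each later item is adjacent to an earlier one. Order each component inductively, starting at the prescribed vertex or at a neighbor of an earlier item. All prefixes are then connected. An edge leaving a prefix either meets $Z$ or lies in the one unfinished component. The cut is thus at most $4dn^\beta+C(1-1/(4d))^\beta n^\beta$, which is at most $Cn^\beta$ for large $C$.

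For Statement 2, normalize the total weight to 1. Take the first prefix whose complement has no component of weight greater than $1/2$. Its last vertex has split such a component into at most $2d$ components of total weight greater than $1/4$. One of them, $U$, has weight between $1/(8d)$ and $1/2$. The set $S\setminus U$ is connected, and every edge between it and $U$ leaves the prefix. ∎

We call the ordering in Statement 1 a **sweep**. Every integer between $0$ and $h(S)$ is the charge of a prefix of a sweep.

**Lemma 7.** *For real $m\ge1$, the set $S$ has a partition into at most $\max\{1,C|S|/m\}$ connected parts $U$, each with $|U|\le m$ and $\operatorname{cut}(U)\le Cm^\beta$. In particular, $\sum_U\operatorname{cut}(U)\le C|S|m^{-1/d}$.*

*Proof.* If $|S|\le m$, use one part. Otherwise, if $m<8$, use singletons. In the remaining case fix a large constant $K\ge16d$, and put

$$\omega(U)=\frac{|U|}{m}+\frac{\operatorname{cut}(U)}{Km^\beta}.$$

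Assign each cut edge to its end in $U$. Then $\omega(U)$ is a sum of vertex weights, each at most $1/4$. While some part has $\omega(U)>1$, split it into $U_1,U_2$ by Lemma 6. With $c=1/(8d)$, we have

$$\omega(U_1)+\omega(U_2)\le\omega(U)+\frac CK\omega(U)^\beta,$$

$$\omega(U_1)^\beta+\omega(U_2)^\beta\ge\big(c^\beta+(1-c)^\beta\big)\omega(U)^\beta.$$

Since $c^\beta+(1-c)^\beta>1$, the sum of $\omega-\frac c2\omega^\beta$ over all parts does not increase when $K$ is large. Initially this sum is at most $|S|/m$. Each final part has $c\le\omega\le1$ and contributes at least $c/2$. This bounds the number of parts, and $\omega\le1$ bounds their sizes and cuts. ∎

We also need divisions whose parts are mostly pure. Let $s_m(S)$ count the vertices lying in pure components with fewer than $m$ vertices. Then $s_1(S)=0$, and (2) gives

$$s_m(S)\le m^{1/d}p(S).\tag{5}$$

**Lemma 8.** *For real $m\ge1$, the set $S$ has a partition into at most $\max\{1,C|S|/m\}$ connected parts $U$ of size at most $m$ such that*

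$$\sum_U\operatorname{cut}(U)\le p(S)+C|S|m^{-1/d},\qquad\sum_U|h(U)|\ge|S|-2s_m(S).$$

*Proof.* If $s_m(S)=|S|$, use Lemma 7. Otherwise, start a cluster from each pure component with at least $m$ vertices. Attach the remaining pure components, one at a time, to adjacent clusters.

Edges between clusters join opposite signs, so the cuts of the clusters sum to at most $p(S)$. Their absolute charges sum to at least $|S|-2s_m(S)$. Each cluster is connected and has at least $m$ vertices. Now divide each cluster by Lemma 7. Refinement cannot decrease the sum of absolute charges. ∎

### 3.2 Extracting a Prescribed Charge

**Definition 2.** The set $S$ is **$(K,q)$-divisible** if every integer $a$ between $0$ and $h(S)$ is the charge of some $A\subset S$ with at most $q$ components and

$$\operatorname{cut}(A)\le K\min\{|a|,|h(S)-a|\}^\beta.$$

The values $a=0$ and $a=h(S)$ are trivial, and by symmetry we may assume $h(S)>0$. Let $\nu(U)$ count the components of $S\setminus U$. We will use two observations.

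**(O1)** Let $1\le r\le h(S)$, and let $U\subset S$ be connected with $h(U)\ge r$. A sweep of $U$ has a prefix of charge $r$. It also has a prefix of charge $h(U)-r$, whose union with $S\setminus U$ has charge $h(S)-r$. The two resulting sets have at most $\nu(U)+1$ components and cut at most $\operatorname{cut}(U)+C|U|^\beta$.

**(O2)** A partition of $S$ into $N$ connected parts satisfies $\sum_U\nu(U)\le2N$. Indeed, $\nu(U)$ is at most the degree of $U$ in a spanning tree of the adjacency graph of the parts.

**Lemma 9.** *If $0<\varepsilon\le1$ and $|h(S)|\ge\varepsilon|S|$, then $S$ is $(C\varepsilon^{-\beta},C/\varepsilon)$-divisible.*

*Proof.* Fix $1\le r\le h(S)$. Put $m=3C_1r/\varepsilon$, where $C_1\ge1$ is the constant of Lemma 7. If $|S|\le m$, apply (O1) with $U=S$. Otherwise, divide $S$ into $N\le C_1|S|/m$ parts by Lemma 7. By (O2),

$$\sum_Uh(U)\ge\varepsilon|S|\ge3Nr\ge\sum_Ur(1+\nu(U)).$$

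Some part therefore has $h(U)\ge r(1+\nu(U))$. For this part $1+\nu(U)\le m/r$, and (O1) applies. ∎

When the charge is small relative to the volume, we obtain either divisibility or a set that is already balanced.

**Lemma 10.** *There is $\varepsilon_0=\varepsilon_0(d)>0$ such that, if $\varepsilon\le\varepsilon_0$ and $|h(S)|<\varepsilon|S|$, at least one of the following holds.*

1. *The set $S$ is $(C\varepsilon^{-\beta},C)$-divisible.*
2. *Some nonempty $A\subset S$ has charge zero, at most $C\varepsilon^{-(d+1)}$ components, and $\operatorname{cut}(A)\le C\varepsilon\pi(A)$.*

*Proof.* Put $n=|S|$ and $p=p(S)$. We work at the scale

$$m=\max\{1,(n/(32p))^d\},\qquad\rho=m^{-1/d}.$$

From $n^\beta\le p\le2dn$ and (5), we obtain

$$m\le n,\qquad n\rho/32\le p\le2dn\rho,\qquad s_m(S)\le n/32.\tag{6}$$

*Case 1: $n\le m/\varepsilon$.* We prove Statement 1. Fix $1\le r\le h(S)$ and a large constant $D$. If $Dr>m$, then $n\le Dr/\varepsilon$, and we apply (O1) with $U=S$.

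Otherwise, apply Lemma 8 at scale $m'=Dr\le m$. By (6), there are at most $Cn/m'$ parts, and their cuts sum to at most $Cn(m')^{-1/d}$. The parts of positive charge have total charge at least $15n/32$.

Among these parts, those with $h(U)<r$ contribute at most $Cn/D$. By averaging and (O2), at most $Cn/(Dm')$ parts have $\nu(U)>D$ or $\operatorname{cut}(U)>D(m')^\beta$. They also contribute at most $Cn/D$. For large $D$, some part therefore satisfies

$$h(U)\ge r,\qquad\nu(U)\le D,\qquad\operatorname{cut}(U)\le D(Dr)^\beta.$$

Now apply (O1).

*Case 2: $n>m/\varepsilon$.* We prove Statement 2. We first find a number $b\ge m/\varepsilon$ and a set $B\subset S$, partitioned into at most $C\varepsilon^{-(d+1)}$ connected parts $U$ of size at most $m$, such that

$$
\begin{gathered}
|h(B)|\le4\varepsilon b,\qquad\sum_U|h(U)|\ge b/2,\qquad\pi(B)\ge b\rho/32,\\
\operatorname{cut}(B)\le C\varepsilon b\rho,\qquad\sum_U\operatorname{cut}(U)\le C\pi(B).
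\end{gathered}\tag{7}
$$

Put $M=m\varepsilon^{-d}$. If $n\le M/\varepsilon$, take $B=S$ and $b=n$, and use Lemma 8 with (6).

Otherwise, put $b=M/\varepsilon$ and $\tau=b/n<1$. Divide $S$ into $W_1,\dots,W_N$ by Lemma 7 at scale $M$. For small $\varepsilon_0$, we have $\sum\operatorname{cut}(W_i)\le C\varepsilon n\rho\le p$. Hence $\sum p(W_i)\le2p$ by (4). It follows that $\sum s_m(W_i)\le n/16$, by (5) if $m>1$ and trivially if $m=1$.

Divide each $W_i$ by Lemma 8 at scale $m$, and let $u_i$ be the sum of the absolute charges of its parts. Then $\sum u_i\ge7n/8$.

To select a representative collection of the $W_i$, maximize $\sum\lambda_i\pi(W_i)$ over $\lambda\in[0,1]^N$ subject to

$$\sum_i\lambda_i=\tau N,\qquad\sum_i\lambda_ih(W_i)=\tau h(S),\qquad\sum_i\lambda_iu_i=\tau\sum_iu_i.$$

The constant vector $\tau$ is feasible, and an optimal vertex has at most three fractional coordinates. Let $I$ be the support of such a vertex, and let $B=\bigcup_{i\in I}W_i$. Then $|I|\le\tau N+3\le C/\varepsilon$, so $B$ has at most $C\varepsilon^{-(d+1)}$ parts. Moreover,

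$$|h(B)|\le\tau\varepsilon n+3M=4\varepsilon b,\qquad\sum_{i\in I}u_i\ge7b/8,\qquad\pi(B)\ge\tau p\ge b\rho/32.$$

We also have $\operatorname{cut}(B)\le\sum_{i\in I}\operatorname{cut}(W_i)\le CM^\beta/\varepsilon=C\varepsilon b\rho$. By Lemma 8 and (4),

$$\sum_U\operatorname{cut}(U)\le\sum_{i\in I}\big(\pi(W_i)+2\operatorname{cut}(W_i)+CM\rho\big)\le\pi(B)+Cb\rho\le C\pi(B).$$

This proves (7).

It remains to cancel the charge of $B$. If $h(B)=0$, take $A=B$. Otherwise, we may assume $h(B)>0$, since (7) is unchanged when all signs are reversed. Put

$$e(U)=\operatorname{cut}(U)+\pi(U),\qquad Z=\sum_Ue(U)\le C\pi(B).$$

The parts of positive charge have total charge at least $b/4$. Those among them with $e(U)>8Zh(U)/b$ have total charge at most $b/8$. The other positive parts thus have total charge at least $b/8$, which is at least $h(B)$ if $\varepsilon\le1/32$.

Delete these other parts one at a time until the deleted charge first reaches $h(B)$. The deleted charge is at most $h(B)+m\le5\varepsilon b$. Hence the values $e(U)$ of the deleted parts sum to at most $40\varepsilon Z$. Restore a prefix of a sweep of the last deleted part, so that the resulting set $A$ has charge zero.

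The set $A$ has at most $C\varepsilon^{-(d+1)}$ components. Since $m^\beta=m\rho\le\varepsilon b\rho$, we have

$$\operatorname{cut}(A)\le\operatorname{cut}(B)+40\varepsilon Z+Cm^\beta\le C\varepsilon\pi(B).$$

Finally, $\pi(A)\ge\pi(B)-40\varepsilon Z\ge\pi(B)/2>0$ for small $\varepsilon_0$. ∎

### 3.3 Balancing the Components

The charges of the components may have very different magnitudes. The next lemma finds a balanced group in which only one component is cut, and the amount cut off is controlled by many whole components.

**Lemma 11.** *Let $j\ge8$ be an integer, and let $(a_i)$ be a list of at least $2j$ nonzero integers with sum zero. There are $s\ge1$ and integers $b_i$ between $0$ and $a_i$, with sum zero, such that:*

1. *at most $10j$ of the $b_i$ are nonzero;*
2. *at least $j/8$ indices satisfy $b_i=a_i$ and $|a_i|\ge s$;*
3. *at most one index has $b_i\notin\{0,a_i\}$, and it satisfies $\min\{|b_i|,|a_i-b_i|\}\le2js$.*

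*Proof.* Call $|a_i|$ the mass of an entry. Let $T(s)$ be the total mass of the entries with $|a_i|<s$. Choose the largest $s\in\{1,8,8^2,\dots\}$ such that $T(s)\le js$ and at least $2j$ entries have mass at least $s$. The value $s=1$ qualifies. Call an entry large if its mass is at least $s$.

Suppose first that $T(8s)\le8js$. By maximality of $s$, fewer than $2j$ entries have mass at least $8s$. Thus there are at most $10j$ large entries. Their sum has absolute value at most $js$. Start with $b_i=a_i$ on the large entries and $b_i=0$ elsewhere. Remove the imbalance by shrinking entries of its sign toward zero, one after another. At most $j$ entries are touched, and only the last can be partly shrunk, by at most $js$. All three statements follow.

Suppose instead that $T(8s)>8js$. The entries with mass in $[s,8s)$ then have total mass greater than $7js$. By symmetry, assume that the negative ones among them have total mass greater than $3js$. Since the list sums to zero, the large positive entries have total mass greater than $2js$.

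Select negative entries with mass in $[s,8s)$ until their total mass first reaches $js$. This total is at most $js+8s\le2js$, and between $j/8$ and $2j$ entries are selected. Match it with large positive entries, taking at most one of them partly. This uses at most $2j$ further entries, and the partial entry has $b_i\le2js$. ∎

*Proof of Theorem 3.* Let $\eta=Ck^{-1/(2d-1)}$, or $\eta=Ck^{-1/d}$ in the pure case. Choose $k_0$ so that $\eta\le1/2$. It suffices to find a nonempty $A\subset\Gamma$ with at most $k$ components, charge between $0$ and $h(\Gamma)$, and

$$\operatorname{cut}(A)\le\eta\,\pi(A).\tag{8}$$

Indeed, $h(\Gamma\setminus A)$ is then between $0$ and $h(\Gamma)$, and purity of components is inherited. By (4), $p(\Gamma\setminus A)\le p(\Gamma)-\pi(A)/2$. Induction on $|\Gamma|$ gives a partition that cuts at most $\eta\pi(A)+2\eta\,p(\Gamma\setminus A)\le2\eta\,p(\Gamma)$ edges.

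If $\Gamma$ has at most $k$ components, take $A=\Gamma$. If some component has charge zero, take that component. Assume that neither case occurs.

In the pure case, Lemma 9 with $\varepsilon=1$ shows that every component is $(K,k/2)$-divisible with $K=C$.

In the general case, put $\varepsilon=C_*k^{-1/(2d-1)}$. Since $d+1\le2d-1$, a large constant $C_*$ makes all the bounds on the number of components in Lemmas 9 and 10 at most $k/2$. A large $k_0$ then ensures $\varepsilon\le\varepsilon_0$. If Statement 2 of Lemma 10 holds for some component, it supplies $A$. Otherwise, every component is $(K,k/2)$-divisible with $K=C\varepsilon^{-\beta}$.

Apply Lemma 11 with $j=\lfloor k/20\rfloor\ge16$ to the charges of the components, together with the extra entry $-h(\Gamma)$ if it is nonzero. Let $A$ contain each component with $b_i=a_i$. If a component has $b_i\notin\{0,a_i\}$, add a subset of it with charge $b_i$, as given by divisibility.

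Then $A$ has at most $10j+k/2\le k$ components. Since $\sum b_i=0$, its charge is between $0$ and $h(\Gamma)$. It contains at least $j/8-1\ge j/16$ whole components of size at least $s$. Hence

$$\pi(A)\ge js^\beta/16,\qquad\operatorname{cut}(A)\le K(2js)^\beta\le CKk^{-1/d}\pi(A).$$

This proves (8) in the pure case. In the general case it proves (8) because

$$\frac{\beta}{2d-1}-\frac1d=-\frac1{2d-1}.\qquad∎$$

## 4 An Approximation Scheme for the Constrained Problem

Theorem 1 does not provide an efficient search over $k$-moves. However, Lemma 4 also leads to a polynomial-time algorithm with the same kind of error. We assume that $\alpha$ is rational, and that $F_v$ and $G_{uv}$ are given as rational tables on $\{0,\dots,Q\}$ and $\{-Q,\dots,Q\}$.

**Theorem 12.** *For fixed $d$ and $\varepsilon>0$, one can compute in polynomial time a feasible point $x$ of (1) such that*

$$J(x)\le J(y)+\varepsilon\alpha\operatorname{TV}(y-\hat x)\qquad\text{for every feasible }y.$$

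We first treat problems that split into cubes coupled only by the budget.

**Lemma 13.** *Suppose that $G_{uv}$ is constant on every edge joining different cubes of a given tiling by cubes of side $s$. Then one can compute in polynomial time a feasible point whose objective is within $2d\alpha s^{d-1}$ of the optimum.*

*Proof.* For $\mu\ge0$, the function $\Phi_\mu=J+\mu H$ can be minimized over $\{0,\dots,Q\}^{\mathcal V}$ in polynomial time [2]. Let $x^+$ minimize $\Phi_0$. If it is feasible, we are done. Otherwise let $x^-=\hat x$, which minimizes $\Phi_\mu$ for large $\mu$.

Choose $\mu$ so that $\Phi_\mu(x^-)=\Phi_\mu(x^+)$, and minimize $\Phi_\mu$. This $\mu$ lies between multipliers for which $x^-$ and $x^+$ are optimal. A strictly better minimizer therefore has budget strictly between $H(x^-)$ and $H(x^+)$. Use it to replace the point on its side of $\Delta$, and repeat. After at most $Q|\mathcal V|$ rounds, both points minimize the same $\Phi_\mu$, and $H(x^-)\le\Delta<H(x^+)$.

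Form the signed set $\Gamma$ of Section 2.2 for the pair $x^-,x^+$. Order it layer by layer, each layer cube by cube, and each cube lexicographically. A prefix $A$ cuts at most $ds^{d-1}$ edges inside cubes. The value $H(x^-+z^A)$ changes by one at each step, so some prefix gives a point $x=x^-+z^A$ with $H(x)=\Delta$.

Apply Statement 2 of Lemma 4 to $\Phi_\mu$ and the partition $(A,\Gamma\setminus A)$. It gives

$$\Phi_\mu(x)+\Phi_\mu(x^-+z^{\Gamma\setminus A})\le2\min\Phi_\mu+2d\alpha s^{d-1}.$$

Thus $\Phi_\mu(x)\le\min\Phi_\mu+2d\alpha s^{d-1}$. For every feasible $y$, we conclude that

$$J(x)=\Phi_\mu(x)-\mu\Delta\le J(y)+2d\alpha s^{d-1}.\qquad∎$$

*Proof of Theorem 12.* We construct a polynomial list of feasible points and return the best one. Fix a feasible $y$. Put $z=y-\hat x$, $T=\operatorname{TV}(z)$, and $L=\lceil1/\varepsilon\rceil$. Applying (2) to the level sets of $z$ gives $\|z\|_1\le T^{1/\beta}$.

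If $\varepsilon T<L^{d-1}$, then $\|z\|_1$ is bounded in terms of $d$ and $\varepsilon$. We put all feasible points within that distance of $\hat x$ on the list.

Otherwise, let $t\ge1$ be the largest integer with $(Lt)^{d-1}\le\varepsilon T$. Then $\|z\|_1\le Kt^d$, where $K=(2L)^d\varepsilon^{-1/\beta}$. Tile $\mathbb Z^d$ by cubes of side $t$, and let $\bar z$ equal an integer median of $z$ on each cube. For such a cube $B$,

$$\sum_{v\in B}|z_v-\bar z_v|\le t^{-d}\sum_{u,v\in B}|z_u-z_v|\le t\sum_{uv\text{ edge of }B}|z_u-z_v|.$$

The last step joins each pair by a path that changes the coordinates in order. These paths use each edge at most $t^{d+1}$ times. Hence $\|z-\bar z\|_1\le tT$.

A median also gives $\|z-\bar z\|_1\le\|z\|_1$, so the values of $\bar z$ on the cubes have absolute sum at most $2K$. They vanish on cubes that miss $\mathcal V$. Since $T\le2dQ|\mathcal V|$, we can enumerate all possible pairs $(t,\bar z)$ in polynomial time.

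Put $s=Lt$ and $r=\hat x+\bar z$ on $\mathcal V$. Consider the $s$ diagonal shifts of the standard tiling by cubes of side $s$. Each edge joins different cubes for exactly one shift. For some shift, the crossing edges therefore satisfy

$$\sum_{uv\text{ crossing}}\big(|y_u-r_u|+|y_v-r_v|\big)\le\frac{2dtT}{s}\le2d\varepsilon T.$$

On each crossing edge, replace $G_{uv}(x_u-x_v)$ by

$$G_{uv}(r_u-r_v)+\alpha|x_u-r_u|+\alpha|x_v-r_v|.$$

This is a constant, which need not be evaluated, plus two convex vertex terms. By the Lipschitz condition, the new objective $\tilde J$ satisfies $\tilde J\ge J$ everywhere and $\tilde J(y)\le J(y)+4d\varepsilon\alpha T$. Lemma 13 gives a feasible $x$ with

$$J(x)\le\tilde J(x)\le\tilde J(y)+2d\alpha s^{d-1}\le J(y)+6d\varepsilon\alpha T.$$

We add the resulting point to the list for every choice of $t$, $\bar z$, and shift. The list does not depend on $y$. Replacing $\varepsilon$ by $\varepsilon/(6d)$ completes the proof. ∎

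## 5 Conclusion

On grids, the Graver basis of [1] remains an approximate optimality certificate under a budget, provided that several of its moves are taken together. The gap decays like $k^{-1/d}$ for a volume budget and like $k^{-1/(2d-1)}$ for a trust region. Neither exponent can be improved.

Three questions remain. First, our constant $k_0$ is large, and we do not know whether $k=2$ already gives a bounded gap. A positive answer would support pairing an upward and a downward sample in the heuristic of [1]. Second, our errors are measured by the total variation of the steps, which can exceed the predicted reduction in a trust-region method. It would be useful to know which accuracies preserve convergence of that method. Third, the sweeps balance only one charge, so several simultaneous budgets will require a different argument.
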